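# Prescribing the extreme $\mathcal B$-eigenvectors of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal B$ be a positive definite symmetric tensor of order $l$ and dimension $n\ge2$. We ask whether every point of the hyper-sphere $\mathcal Bx^l=1$ is a dominant real $\mathcal B$-eigenvector of some nonzero symmetric tensor of order $m$. This holds for all $\mathcal B$ if and only if either $l$ divides $m$, or $l$ divides $2m$ and $(n,l)$ is one of Hilbert's cases $n=2$, $l=2$, $(n,l)=(3,4)$. In every other case it first fails when the condition number of $\mathcal B$ is of order $m^2$, with constants depending only on $l$. In those cases $\mathcal B$ can also be chosen so that the dominant eigenvectors of all nonzero tensors of order $m$ lie in one set of directions of arbitrarily small measure.

**Keywords** Symmetric tensors · Eigenvalues of tensors · Inverse problem · Polynomial optimization · Sums of squares

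**Mathematics Subject Classification (2020)** 15A18 · 15A69 · 41A17 · 90C23

## 1 Introduction

The spectral theory of symmetric tensors goes back to Qi [12] and Lim [9]. Its extreme eigenvalues are the optimal values of homogeneous polynomial programs.

Throughout, $n\ge2$, $m\ge1$ and $l=2k\ge2$. Let $\mathcal A$ and $\mathcal B$ be real symmetric $n$-dimensional tensors of orders $m$ and $l$, with $\mathcal B$ positive definite. We identify them with the forms $a(x)=\mathcal Ax^m$ and $b(x)=\mathcal Bx^l$. Following Cui et al. [6], a pair $(\lambda,x)$ satisfying

$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1$$

is called a $\mathcal B$-eigenpair. Only real eigenpairs are considered here. The largest $\mathcal B$-eigenvalue $\lambda_{\max}$ is the value of

$$\max\ a(x)\quad\text{s.t.}\quad x\in\Sigma=\{x\in\mathbb R^n\mid b(x)=1\},\tag{1}$$

and the smallest one, $\lambda_{\min}$, is the corresponding minimum. Put $\rho(\mathcal A)=\max\{|\lambda_{\max}|,|\lambda_{\min}|\}$. A point $x\in\Sigma$ with $|a(x)|=\rho(\mathcal A)$ is a *dominant* $\mathcal B$-eigenvector. We call $x\in\Sigma$ *attainable* if it is dominant for some $\mathcal A\ne0$ of order $m$.

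Kolda and Mayo [8] computed $\mathcal B$-eigenpairs for $l=m$ by a shifted power method. For arbitrary orders, Cui et al. [6] used semidefinite relaxations and Chen et al. [4] used homotopies. Cao et al. [3] solved (1) by a self-adaptive trust region method, which returns to $\Sigma$ through the projection $p(x)=x/b(x)^{1/l}$. Xu et al. [16] gave a feasible conjugate gradient method.

The method of [3] searches for the extreme eigenvectors on all of $\Sigma$, and it assumes neither convexity of $b$ nor a relation between $l$ and $m$. This suggests a question: *can every feasible point be the answer?* If $b$ is convex, as for Z-, H- and D-eigenvalues, each $x\in\Sigma$ is dominant for the rank-one tensor $(\mathcal Bx^{l-1})^{\otimes m}$. If $l=m$, one may take $\mathcal A=\mathcal B$. The question therefore arises only when both assumptions are dropped.

The closest earlier work that we know lies in two other areas. In approximation theory, Mhaskar and Saff [11] showed that weighted polynomials of one variable attain their norms on the support of an equilibrium measure. That set does not depend on the degree, so it excludes no point here. Benko and Kroó [1] studied approximation by forms of growing degree on a fixed convex surface.

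In real algebra, Stengle [15] found a nonnegative form none of whose odd powers is a sum of squares, and Blekherman et al. [2] developed a theory of such forms. Scheiderer [14] proved that all sufficiently high odd powers of a positive definite form are sums of squares. This implies that every point is attainable when $m$ is a sufficiently large odd multiple of $k$, but gives no bound on $m$.

To describe our answer, call $(n,l)$ a *Hilbert pair* if $n=2$, or $l=2$, or $(n,l)=(3,4)$. By Hilbert's theorem [7], these are exactly the pairs for which every nonnegative form is a sum of squares. Define

$$q=\begin{cases}k,&\text{if }(n,l)\text{ is a Hilbert pair},\\ l,&\text{otherwise},\end{cases}\qquad r=m\bmod q\in\{0,\dots,q-1\}.\tag{2}$$

Let $\mathbb S$ be the Euclidean unit sphere. The condition number $\kappa(\mathcal B)=\max_{\mathbb S}b/\min_{\mathbb S}b$ is the ratio of the extreme Z-eigenvalues of $\mathcal B$.

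We prove that every point is attainable for every $\mathcal B$ if and only if $r=0$. If $r\neq0$, every point is still attainable when $\kappa(\mathcal B)\le(2m/(\pi l))^2$, and this bound is sharp up to a factor depending only on $l$. For $0<r\le k$ we also determine, up to such a factor, how far from dominant a point can be.

Section 2 constructs tensors with a prescribed dominant eigenvector. Section 3 proves the obstructions and the main theorem. Examples are given in Section 4, and conclusions in Section 5.

## 2 Tensors with a prescribed dominant $\mathcal B$-eigenvector

For $x\ne0$ define

$$v_m(x)=\max\left\{\frac{|a(x)|}{b(x)^{m/l}}\ \middle|\ a\text{ is a form of degree }m,\ |a|\le b^{m/l}\text{ on }\mathbb R^n\right\}.\tag{3}$$

The constraint says that $\rho(\mathcal A)\le1$, so it defines a compact set of forms. Hence $v_m$ is continuous. It depends only on the direction of $x$, and it does not change when $b$ is multiplied by a positive constant. For $x\in\Sigma$ it is the least number such that

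$$|\mathcal Ax^m|\le v_m(x)\rho(\mathcal A)\quad\text{for all }\mathcal A.$$

Thus $x$ is attainable if and only if $v_m(x)=1$.

For odd $m$, the extreme and the dominant eigenvectors coincide. For even $m$, any $x^*\in\Sigma$ can be made a solution of (1) by letting $\lambda_{\min}$ be very negative. Indeed, put $y=\mathcal B(x^*)^{l-1}$ and $e=x^*/\|x^*\|$. The function $(y^{\mathrm T}x)^m-b(x)^{m/l}$ vanishes to second order at $\pm e$, so

$$a(x)=(y^{\mathrm T}x)^m-C\big(\|x\|^2-(e^{\mathrm T}x)^2\big)\|x\|^{m-2}$$

works for large $C$. Dominance rules out this device. So does positive semidefiniteness of $\mathcal A$, which is treated in Corollary 3.1.

Our construction uses a power times a polynomial, as in the theory of incomplete polynomials [10]. Let $N=\lceil m/l\rceil$, and define the Fejér polynomial $K$, of degree $N-1$, by

$$K(\sin^2\phi)=\frac{\sin^2N\phi}{N^2\sin^2\phi}.$$

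Put $F(\tau)=\tau^{r/l}K(\tau)$ for $0\le\tau\le1$.

**Algorithm 2.1**

**Step 1:** Given $\mathcal B$, $m$ and $x^*\in\Sigma$, set $e=x^*/\|x^*\|$. Rescale $b$ so that $\min_{\mathbb S}b=1$.

**Step 2:** Form the positive definite form

$$b_1(x)=b(x)-\tfrac12\big(\|x\|^2-(e^{\mathrm T}x)^2\big)\|x\|^{l-2}.$$

If $q=l$, set $a_0=b_1$. If $q=k$, write $b_1=\sum g_i^2$ and set $a_0=b(e)^{-1/2}\sum g_i(e)g_i$.

**Step 3:** If $r=0$, output $a_0^{m/q}$ and stop.

**Step 4:** Let $\tau_*$ be the least maximizer of $F$ on $[0,1]$. Set $c=\min\{1,\tau_*b(e)\}$ and

$$a_1(x)=(e^{\mathrm T}x)^r\,b(x)^{N-1}K\!\left(\frac{c\|x\|^l}{b(x)}\right).$$

This is a form of degree $m$ or $m-q$. Output $a_1$ in the first case and $a_0a_1$ in the second.

**Theorem 2.1** *Let $\mathcal B$ be positive definite and $x^*\in\Sigma$.*

(i) *If $r=0$, or if $\kappa(\mathcal B)\sin^2(\pi/(2N))\le1$, then $\pm x^*$ are the only dominant $\mathcal B$-eigenvectors of the output of Algorithm 2.1.*

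(ii) *In all cases,*

$$v_m(x^*)\ge\frac4{\pi^2}\min\left\{1,\frac{N^2}{\kappa(\mathcal B)}\right\}^{r/l}.$$

*Proof* We have $0\le b_1\le b$, and $b_1=b$ exactly on the line $\mathbb Re$. If $q=k$, the Cauchy–Schwarz inequality gives $a_0^2\le b_1$, with equality at $e$. So in both cases $|a_0|\le b^{q/l}$, with equality exactly on $\mathbb Re$. This settles $r=0$. For $r>0$ it shows that we need only examine $a_1$.

Put $\tau_N=\sin^2(\pi/(2N))$. Since $r<l$, for $\tau\ge\tau_N$ we have

$$F(\tau)\le N^{-2}\tau^{r/l-1}\le N^{-2}\tau_N^{r/l-1}=F(\tau_N).$$

Hence $0<\tau_*\le\tau_N$. For $x\in\mathbb S$ we have $c/b(x)\in(0,1]$ and

$$\frac{|a_1(x)|}{b(x)^{N-1+r/l}}=c^{-r/l}\,|e^{\mathrm T}x|^r\,F\!\left(\frac c{b(x)}\right)\le c^{-r/l}F(\tau_*).\tag{4}$$

If $\tau_*b(e)\le1$, equality holds in (4) exactly at $x=\pm e$. This is the case when $\kappa(\mathcal B)\tau_N\le1$, which proves (i).

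If $\tau_*b(e)>1$, then $c=1$ and $1/\kappa(\mathcal B)\le1/b(e)<\tau_N$. On $[0,\tau_N]$ we have $K\ge4/\pi^2$. Moreover, $K(\tau)\le\min\{1,1/(N^2\tau)\}$ gives $F(\tau_*)\le N^{-2r/l}$. By (4),

$$v_m(e)\ge\frac{F(1/b(e))}{F(\tau_*)}\ge\frac4{\pi^2}\left(\frac{N^2}{\kappa(\mathcal B)}\right)^{r/l}.\qquad\square$$

## 3 Points that are never dominant

We first prove three lemmas. We use Bernstein's inequality: a complex trigonometric polynomial $T$ of degree at most $d$ satisfies $\max|T'|\le d\max|T|$.

**Lemma 3.1** *Let $k\ge2$, $0<\varepsilon\le1$ and $w(\theta)=\cos^2k\theta+\varepsilon^2\sin^2k\theta$. Let $a$ be a binary form of degree $m=jk+t$, where $0\le t<k$. Suppose that*

$$f(\theta)=a(\cos\theta,\sin\theta)/w(\theta)^{m/l}$$

*satisfies $|f|\le1$.*

(i) *If $t>0$, then $|f(0)|\le l(\pi m\varepsilon)^{t/k}$.*

(ii) *If $t=0$, there is a constant $c$ such that, whenever $\cos k\theta\ne0$,*

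$$\big|f(\theta)-c\,(\operatorname{sign}\cos k\theta)^j\big|\le\frac{\pi lm\varepsilon}{|\cos k\theta|}.$$

*Proof* Write $a(\theta)=a(\cos\theta,\sin\theta)$. Its frequencies are $-m,-m+2,\dots,m$. Grouping them modulo $2k$ gives $a=\sum_{h=0}^{k-1}A_h$, where

$$A_h(\theta)=\frac1k\sum_{\nu=0}^{k-1}\mathrm e^{\mathrm i(m-2h)\nu\pi/k}\,a(\theta+\nu\pi/k).$$

Since $w$ has period $\pi/k$, we have $|A_h|\le w^{m/l}$. If $h>m$, then $A_h=0$. Otherwise $A_h$ has the frequencies $-m+2h+2k\mu$ with $0\le\mu\le d_h=\lfloor(m-h)/k\rfloor$. Therefore

$$A_h(\theta)=\mathrm e^{\mathrm i(-m+2h+kd_h)\theta}P_h(\cos k\theta,\sin k\theta)$$

for a complex binary form $P_h$ of degree $d_h$.

Define a new angle $\phi$, which takes all values as $\theta$ varies, by

$$(\cos\phi,\sin\phi)=(\cos k\theta,\ \varepsilon\sin k\theta)/\sqrt{w(\theta)}.$$

Put $T_h(\phi)=P_h(\cos\phi,\varepsilon^{-1}\sin\phi)$ and $\sigma_h=m/k-d_h$. Then $|A_h|=w^{d_h/2}|T_h|$ and $\sqrt w\,|\sin\phi|\le\varepsilon$, so

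$$|T_h(\phi)|\le w^{\sigma_h/2}\le(\varepsilon/|\sin\phi|)^{\sigma_h}.$$

By Bernstein's inequality, $|T_h|\ge\frac12\max|T_h|$ on an interval of length $1/m$. Such an interval contains a point with $|\sin\phi|\ge1/(\pi m)$. Hence

$$\max|T_h|\le2(\pi m\varepsilon)^{\sigma_h}.\tag{5}$$

For (i) we may assume that $\pi m\varepsilon\le1$. We have $w(0)=1$ and $\sigma_h\ge t/k$ for every $h$. Summing (5) over $h$ gives the assertion.

For (ii), we have $\sigma_h=1$ when $h\ge1$. By (5), each of these $k-1$ terms satisfies

$$\frac{|A_h|}{w^{j/2}}=\frac{|T_h|}{\sqrt w}\le\frac{2\pi m\varepsilon}{|\cos k\theta|}.$$

The remaining term is $A_0/w^{j/2}=T_0(\phi)$, where $|T_0|\le1$ and $T_0(\pi)=(-1)^jT_0(0)$. Since $\tan\phi=\varepsilon\tan k\theta$, the angle $\phi$ is within $\varepsilon/|\cos k\theta|$ of $0$ or of $\pi$, according as $\cos k\theta$ is positive or negative. Replacing $\phi$ by that value changes $T_0$ by at most $m\varepsilon/|\cos k\theta|$. Adding the errors proves (ii) with $c=T_0(0)$. $\square$

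For odd $j$ and small $m\varepsilon$, Lemma 3.1(ii) forces $f$ to follow the sign of $\cos k\theta$. We now join several planes in a cycle along which these signs are inconsistent.

Let $s=3$ if $k\ge3$, and $s=4$ if $k=2$. Choose a basis $u_1,\dots,u_s$ of $\mathbb R^s$ consisting of unit vectors with all pairwise angles equal to $\pi/l$. Put $E_i=\operatorname{span}(u_i,u_{i+1})$, with indices taken modulo $s$. Choose the polar angle $\theta$ on $E_i$ so that $u_i$ and $u_{i+1}$ lie at

$$k\theta=-\tfrac\pi4,\ \tfrac\pi4\quad\text{if }i<s,\qquad\qquad k\theta=\tfrac\pi4,\ \tfrac{3\pi}4\quad\text{if }i=s.$$

Let $g_i$ be the form of degree $k$ on $E_i$ that equals $\cos k\theta$ on the unit circle. Then

$$g_i(u_i)=g_i(u_{i+1})=2^{-1/2},\quad\text{except that }g_s(u_1)=-2^{-1/2}.\tag{6}$$

The next lemma adapts Hilbert's perturbation argument [7, 13].

**Lemma 3.2** *There is a nonnegative form $b_0$ of degree $l$ on $\mathbb R^s$ whose restriction to each $E_i$ is $g_i^2$.*

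*Proof* Let $y_1,\dots,y_s$ be the coordinates in the basis $u_1,\dots,u_s$. The union $X=\bigcup E_i$ is the zero set of $\psi_1=y_1y_2y_3$ if $s=3$. It is the common zero set of $\psi_1=y_1y_3$ and $\psi_2=y_2y_4$ if $s=4$. In both cases $\deg\psi_\alpha\le k$. By (6), the form

$$G=\sum_ig_i(y_iu_i+y_{i+1}u_{i+1})^2-\frac12\sum_iy_i^l$$

has the required restrictions.

Let $Z$ contain one unit vector from each of the $sk$ zero lines of $g_1,\dots,g_s$. The monomials $y_i^\mu y_{i+1}^{k-\mu}$ span a space of dimension $sk$. If an element of this space vanishes on $Z$, its restriction to $E_i$ is a multiple $c_ig_i$. By (6), $c_1=\dots=c_s=-c_1$, so the element is zero. Hence forms of degree $k$ take arbitrary values on $Z$. Multiplying by a linear form with no zero on $Z$, we see that the same holds in every higher degree.

At $z\in Z\cap E_i$, the gradient $\nabla G(z)$ is orthogonal to $E_i$, and the vectors $\nabla\psi_\alpha(z)$ form a basis of $E_i^\perp$. Since $l-\deg\psi_\alpha\ge k$, we can subtract from $G$ a form $\sum\psi_\alpha R_\alpha$ of degree $l$ so that $\nabla G=0$ on $Z$. This does not change $G$ on $X$.

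Put $W=\sum\psi_\alpha^2\|x\|^{l-2\deg\psi_\alpha}$, and work on the unit sphere. At $z\in Z\cap E_i$, the Hessian of $W$ is positive semidefinite with kernel $E_i\cap z^\perp$. The Hessian of $G$ is positive on this kernel, because $g_i$ has a simple zero at $z$. So for some $C_0$, the form $G+C_0W$ has positive definite Hessian at every point of $\pm Z$. It is therefore nonnegative on an open neighborhood $O$ of $\pm Z$.

On the compact complement of $O$, we have $G>0$ wherever $W=0$. Thus $b_0=G+CW$ is nonnegative for all sufficiently large $C\ge C_0$. $\square$

The last lemma concerns the Motzkin polynomial and the Choi–Lam polynomial [5],

$$M=1+x^4y^2+x^2y^4-3x^2y^2,\qquad Q=1+x^2y^2+y^2z^2+z^2x^2-4xyz,$$

which are related by the known identity $Q(x,y,xy)=M(x,y)$. Their odd powers are not sums of squares; see [2], where intersections at the real zeros are counted. We need a stronger property, and obtain it by a count of the same kind.

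**Lemma 3.3** *Let $j$ be odd. If a real polynomial $f$ satisfies $f^2\le M^j$ on $\mathbb R^2$, or $f^2\le Q^j$ on $\mathbb R^3$, then $f=0$.*

*Proof* For any $j\ge0$, define two spaces of polynomials.

- $U_j$ consists of those that vanish to order at least $j$ at $(\pm1,\pm1)$, and whose monomials $x^\alpha y^\beta$ satisfy $\alpha\le2\beta$, $\beta\le2\alpha$ and $\alpha+\beta\le3j$.
- $U'_j$ consists of those that vanish to order at least $j$ at the four points of $\{\pm1\}^3$ with $xyz=1$, and whose monomials $x^\alpha y^\beta z^\gamma$ satisfy the three triangle inequalities and $\alpha+\beta+\gamma\le2j$.

The two hypotheses imply $f\in U_j$ and $f\in U_j'$, respectively. The vanishing holds because $M$ and $Q$ have double zeros at these points. The conditions on monomials say that twice the Newton polytope of $f$ lies in that of $M^j$ or $Q^j$. This follows by comparing growth along monomial curves with generic coefficients.

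We claim that

$$f\in U_j\ \Longrightarrow\ f=0\ \text{ for odd }j,\qquad f=f(0)M^{j/2}\ \text{ for even }j.\tag{7}$$

Substitute $x=\xi^2/\eta$ and $y=\eta^2/\xi$, and let $\omega=\mathrm e^{2\pi\mathrm i/3}$. Then $f$ becomes a polynomial $\tilde f(\xi,\eta)$ of degree at most $3j$ that is invariant under $(\xi,\eta)\mapsto(\omega\xi,\omega^2\eta)$. It vanishes to order at least $j$ at the eight points $(\pm\omega,\pm\omega^2)$ and $(\pm\omega^2,\pm\omega)$, all of which lie on the conic $\xi^2+\eta^2+1=0$.

For $j\ge1$ we have $8j>6j$, so $\tilde f$ vanishes on this conic by Bézout's theorem. By invariance, $\tilde f$ is divisible by

$$\prod_{\nu=0}^2(\omega^{2\nu}\xi^2+\omega^\nu\eta^2+1)=\xi^6+\eta^6+1-3\xi^2\eta^2=\tilde M.$$

The quotient is invariant, has degree at most $3(j-2)$, and vanishes to order at least $j-2$ at the eight points. Repeating the division proves (7), and with it the first assertion.

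Next we show by induction on $j$ that $f\in U'_j$ is zero if $j$ is odd or $f(0)=0$. The polynomial $f(x,y,xy)$ belongs to $U_j$ and has constant term $f(0)$, so it is zero by (7). By symmetry,

$$f=(x-yz)(y-zx)(z-xy)f_1.$$

If $j\le2$, then $\deg f\le4$ and so $f=0$. Otherwise $f_1$ has degree at most $2(j-3)$ and vanishes to order at least $j-3$ at the four points.

The least value of $\beta+\gamma-\alpha$ over the monomials of a polynomial is additive under multiplication. It equals $-1$ for the product of the three displayed factors. Hence all monomials of $f_1$ satisfy $\beta+\gamma-\alpha\ge1$, and likewise the two symmetric inequalities. Thus $f_1\in U'_{j-3}$ and $f_1(0)=0$, and the induction hypothesis gives $f_1=0$. $\square$

Below, $c_l$ and $C_l$ denote positive constants that depend only on $l$. Their values may change between statements.

**Theorem 3.1** *Suppose that $r\ne0$. Put $r'=r$ if $r\le k$, and $r'=r-k$ otherwise. For every $\kappa\ge1$ there are a positive definite $\mathcal B$ with $\kappa(\mathcal B)\le\kappa$ and a point $x\in\Sigma$ such that*

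$$v_m(x)\le C_l\,(m^2/\kappa)^{r'/l}.\tag{8}$$

*Proof* Since $r\ne0$, we have $k\ge2$. Consider the following two cases.

*Case 1: $r\ne k$.* Then $r'=m\bmod k>0$. Put $\varepsilon=\kappa^{-1/2}$ and

$$b(x)=(1-\varepsilon^2)\big(\operatorname{Re}(x_1+\mathrm ix_2)^k\big)^2+\varepsilon^2\|x\|^l.\tag{9}$$

Then $\kappa(\mathcal B)=\kappa$, and $b=w$ on the unit circle of the $(x_1,x_2)$-plane. Lemma 3.1(i) gives $v_m(e_1)\le l(\pi m\varepsilon)^{r'/k}$ at $e_1=(1,0,\dots,0)^{\mathrm T}$, which is (8).

*Case 2: $r=k$.* Then $(n,l)$ is not a Hilbert pair, so $n\ge s$. Moreover, $m=jk$ with $j$ odd. Regard the form $b_0$ of Lemma 3.2 as a form in the first $s$ variables, and put $\Gamma=\max_{\mathbb S}b_0$. This number is at least $1$ and depends only on $l$.

If $\kappa<\Gamma$, then (8) holds for $b=\|x\|^l$ with $C_l=\sqrt\Gamma$. Otherwise put $\varepsilon=(\Gamma/\kappa)^{1/2}$ and

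$$b(x)=(1-\varepsilon^2)b_0(x)+\varepsilon^2\|x\|^l.\tag{10}$$

Then $\kappa(\mathcal B)\le\kappa$, and $b=w$ on the unit circle of each $E_i$. Let $|a|\le b^{m/l}$ and $f=a/b^{m/l}$. By Lemma 3.1(ii) and (6),

$$|f(u_i)-f(u_{i+1})|\le2\sqrt2\,\pi lm\varepsilon\quad(i<s),\qquad |f(u_s)+f(u_1)|\le2\sqrt2\,\pi lm\varepsilon.$$

The $s$ expressions inside the absolute values add up to $2f(u_1)$. Since $s\le4$, we obtain

$$v_m(u_1)\le18\,lm\varepsilon.\tag{11}$$

This is (8) at $x=p(u_1)$. $\square$

We can now state the main result. Let $V(\kappa)$ be the infimum of $v_m(x)$ over all $x\ne0$ and all positive definite $\mathcal B$ of order $l$ and dimension $n$ with $\kappa(\mathcal B)\le\kappa$.

**Theorem 3.2** *Let $n\ge2$, $m\ge1$ and $l=2k$, and let $r$ be given by (2).*

(i) *Every point of $\Sigma$ is attainable for every positive definite $\mathcal B$ if and only if $r=0$. Equivalently, either $l\mid m$, or $l\mid2m$ and $(n,l)$ is a Hilbert pair.*

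(ii) *If $r\ne0$, every point is attainable whenever $\kappa(\mathcal B)\le(2m/(\pi l))^2$. On the other hand, for some $\mathcal B$ with $\kappa(\mathcal B)\le C_lm^2$, the points that are not attainable form a nonempty open subset of $\Sigma$.*

(iii) *If $0<r\le k$, then for all $\kappa\ge1$,*

$$c_l\min\{1,m^2/\kappa\}^{r/l}\le V(\kappa)\le C_l\min\{1,m^2/\kappa\}^{r/l}.$$

*Proof* Since $\sin(\pi/(2N))\le\pi l/(2m)$, Theorem 2.1(i) gives the sufficiency in (i) and the first part of (ii).

If $r\ne0$, take $C_l\ge1$ in (8) and put $\kappa=(2C_l)^lm^2$. As $r'\ge1$, we obtain a point with $v_m(x)\le1/2$. The set where $v_m<1$ is open by continuity. This completes (i) and (ii).

Part (iii) follows from Theorem 2.1(ii) with $N\ge m/l$, from (8), and from $v_m\le1$. $\square$

For even $m$, which is the setting of [3], there is a version for problem (1) itself.

**Corollary 3.1** *Let $m$ be even. If $l\mid m$ or $\kappa(\mathcal B)\le(2m/(\pi l))^2$, then every point of $\Sigma$ solves (1) for some nonzero positive semidefinite $\mathcal A$. If $l\nmid m$, this fails for some $\mathcal B$ with $\kappa(\mathcal B)\le C_lm^2$.*

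*Proof* Algorithm 2.1 and Theorem 2.1 remain valid for every $(n,l)$ if we take $q=l$. For even $m$ the output is then nonnegative, which proves the first assertion.

Now let $l\nmid m$, so that $k\ge2$, and take $b$ from (9). Let $a\ge0$ and $\lambda_{\max}=\rho(\mathcal A)=1$. If $k\nmid m$, Lemma 3.1(i) bounds $a(e_1)=f(0)$. Otherwise $m/k$ is odd, and Lemma 3.1(ii) gives

$$f(0)\le f(0)+f(\pi/k)\le2\pi lm\varepsilon.$$

For $\varepsilon=c_l/m$ with $c_l$ small, both bounds are less than $1$. So $e_1$ does not solve (1). $\square$

The same construction bounds the exponent in Scheiderer's theorem from below.

**Corollary 3.2** *If $(n,l)$ is not a Hilbert pair, then for every $\kappa\ge C_l$ there is a positive definite $\mathcal B$ with $\kappa(\mathcal B)\le\kappa$ such that $b^j$ is not a sum of squares for any odd $j<c_l\sqrt\kappa$.*

*Proof* Take $b$ from (10), which does not depend on $m$. If $b^j=\sum h_i^2$, the form $b(u_1)^{-j/2}\sum h_i(u_1)h_i$ shows that $v_{jk}(u_1)=1$. For odd $j$, (11) then gives $9l^2j\varepsilon\ge1$. $\square$

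Finally, the failure can extend to nearly all directions.

**Theorem 3.3** *Let $r\ne0$ and $0<\delta<1$. There are a positive definite $\mathcal B$ and a set $D\subset\mathbb S$ of normalized measure at least $1-\delta$ such that*

$$|\mathcal A\,p(x)^m|\le\delta\,\rho(\mathcal A)\quad\text{for all }x\in D\text{ and all }\mathcal A\text{ of order }m.$$

*Proof* We first find a nonzero nonnegative form $b_*$ of degree $l$ such that the only form $a$ of degree $m$ with $|a|\le b_*^{m/l}$ is $a=0$.

If $k\nmid m$, let $b_*$ be the square of a product of $k$ pairwise nonproportional linear forms. Each of them divides $a$ at least $\lceil m/k\rceil$ times. Since $k\lceil m/k\rceil>m$, we get $a=0$.

If $k\mid m$, then $j=m/k$ is odd and $(n,l)$ is not a Hilbert pair. Take

$$b_*=x_3^lM(x_1/x_3,x_2/x_3)\ \text{ if }l\ge6,\qquad b_*=x_4^4Q(x_1/x_4,x_2/x_4,x_3/x_4)\ \text{ if }l=4.$$

The form $a$ is bounded in the remaining variables, so it does not depend on them. Lemma 3.3 gives $a=0$.

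Now put $b_t=b_*+t\|x\|^l$. As $t\downarrow0$, the compact sets $\{a:|a|\le b_t^{m/l}\}$ decrease to $\{0\}$. Hence the largest value $\chi(t)$ of $\max_{\mathbb S}|a|$ over these sets tends to zero. For the tensor of $b_t$, (3) gives $v_m\le\chi(t)/b_*^{m/l}$ on $\mathbb S$.

The zeros of $b_*$ have measure zero, so $D=\{x\in\mathbb S\mid b_*(x)\ge\beta\}$ has measure at least $1-\delta$ for some $\beta>0$. It remains to choose $t$ with $\chi(t)\le\delta\beta^{m/l}$. $\square$

## 4 Examples

The two kinds of obstruction can be checked by hand in low orders. Both examples rest on exact identities, and no numerical experiments are involved.

**Example 1** Let $n=2$, $l=4$ and $b=(x_1^2-x_2^2)^2+4\varepsilon^2x_1^2x_2^2$ with $\varepsilon=0.01$. For a cubic form $a$, the function $H(t)=\frac12(a(1,t)+a(1,-t))$ is affine in $t^2$. Therefore

$$a(1,0)=\big((1+\varepsilon)H(1)-H(\sqrt{1+\varepsilon})\big)/\varepsilon.$$

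Bounding the four values of $a$ on the right by $b^{3/4}$ gives

$$v_3(e_1)\le\varepsilon^{1/2}\big((1+\varepsilon)4^{3/4}+(5+4\varepsilon)^{3/4}\big)<0.63.$$

So $e_1$ is not an extreme $\mathcal B$-eigenvector of any nonzero third-order tensor. By Theorem 2.1 it is attainable for every even $m$ and for every $m\ge629$.

**Example 2** Let $n=l=4$, $m=2$ and

$$b=x_4^4+x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3x_4+0.01\|x\|^4.$$

Let $z_1,\dots,z_4$ be the vectors $(\pm1,\pm1,\pm1,1)^{\mathrm T}$ with an even number of minus signs, and let $e_1,\dots,e_4$ be the standard basis. The $z_i$ are mutually orthogonal, so every quadratic form satisfies

$$a(e_4)=\frac14\sum_{i=1}^4a(z_i)-a(e_1)-a(e_2)-a(e_3).$$

We have $b(z_i)=0.16$, $b(e_1)=b(e_2)=b(e_3)=0.01$ and $b(e_4)>1$. Hence $v_2(e_4)<0.7$. By Theorem 3.2, no such example with $l=4$ and $m=2$ exists in dimension three.

Table 1 lists the results for $l=4$, up to absolute constants.

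**Table 1** Order of $V(\kappa)$ for $l=4$, where $\zeta=\min\{1,m^2/\kappa\}$

| $m\bmod4$ | $n=2,3$ | $n\ge4$ |
|---|---|---|
| 0 | $1$ | $1$ |
| 1 | $\zeta^{1/4}$ | $\zeta^{1/4}$ |
| 2 | $1$ | $\zeta^{1/2}$ |
| 3 | $\zeta^{1/4}$ | between $\zeta^{3/4}$ and $\zeta^{1/4}$ |

## 5 Conclusions

We have determined all dimensions and orders for which every point of every positive definite hyper-sphere is a dominant $\mathcal B$-eigenvector. In all remaining cases, for fixed $l$, this property is first lost at a condition number of order $m^2$. Under the hypotheses of Theorem 2.1(i), Algorithm 2.1 produces test problems with a known global solution, even for nonconvex $b$.

One quantity is left open. If $(n,l)$ is not a Hilbert pair and $r>l/2$, our lower and upper bounds for $V(\kappa)$ have the different exponents $r/l$ and $r/l-1/2$. This gap does not affect the classification or the threshold.
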